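# Risk Bounds for Randomized Sample Compressed Classifiers without Occam's Hammer

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a direct proof of the point-wise PAC-Bayes bound of Shah [2008] for randomized sample compressed classifiers. The upper bound on the risk follows, for every value $k>0$ of its parameter, from one substitution and one Riemann sum, which replace Occam's Hammer. The published statement uses the two-sided kl-divergence, which the original argument does not cover. We prove that statement, with its original constants, for all $k\ge1$ by a telescoping sum, and show that it is false for every $k<1$. The same two sums give the binomial tail inversion bound, with a necessary truncation restored, and Shah's bound for the Gibbs classifier.

## 1 Introduction

A sample compression algorithm describes its classifier by a few training examples and a message [Littlestone and Warmuth, 1986]. Laviolette and Marchand [2007] bounded the average risk of such classifiers under a posterior. Shah [2008] then bounded the risk of a single classifier drawn from the posterior. The main result of that paper, its Theorem 4, asserts that for each $k>0$, with probability at least $1-\delta$,

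$$
n\cdot\mathrm{kl}(\widehat R\,\|\,R)\;\le\;\ln\frac{k+1}{\delta}+\Big(1+\frac1k\Big)\ln_+\psi . \tag{1}
$$

Here $R$ is the true risk of the drawn classifier, $\widehat R$ is its empirical risk on the $n$ examples outside its compression set, and $\psi$ is its posterior-to-prior density ratio.

The shortest earlier route to (1) that we know is the one Shah takes, through Occam's Hammer [Blanchard and Fleuret, 2007]. One introduces a second prior, on inverse densities, and builds a level function from it. The Hammer is proved by writing the posterior density as an integral over level sets and exchanging integrals twice. One then chooses the second prior and computes its level function. We instead solve the failure event for $\psi$ and sum the resulting upper bound. This needs neither the second prior nor the level sets.

The statement itself requires care. The Hammer is applied to a Chernoff bound for one tail, so it yields (1) only with the one-sided divergence used by Blanchard and Fleuret. That form suffices for bounding the risk from above. Equation (3) and Theorem 4 of Shah [2008] use the two-sided divergence, for which the same argument gives failure probability $2\delta$. We settle both readings. The one-sided form holds for all $k>0$ (Theorem 2). The two-sided form holds as printed for $k\ge1$ (Theorem 5), and has counterexamples for every $k<1$.

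Several ingredients are borrowed. The change of measure is the usual one in point-wise PAC-Bayes bounds [Catoni, 2007, Rivasplata et al., 2020]. Combined with the moment bound of Maurer [2004], it produces a $\ln(2\sqrt n)$ term, and so gives (1) when $k+1\ge2\sqrt m$, where $m$ is the sample size. Our weight $w$ below is a multiple of a *p-to-e calibrator* [Vovk and Wang, 2021]. Wang and Ramdas [2022] and Xu et al. [2024] use calibrators to recover the multiple testing counterparts of the Hammer, and our one-sided proof carries their idea over to classifiers. For the two-sided sum, the closest result we know is the bound $\mathbf E\,e^{t\,n\,\mathrm{kl}}\le1/(1-t)$, $0\le t<1$, of Agrawal [2020]. We need a version restricted to the tails, which we have not seen elsewhere. Our proofs rely on none of these results.

Section 2 fixes the setting, and Section 3 gives the substitution that replaces the Hammer. Section 4 derives the bounds for the randomized classifier, Section 5 treats the Gibbs classifier, and Section 6 concludes.

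## 2 Sample Compressed (SC) Classifiers

Let $S=(\mathbf z_1,\dots,\mathbf z_m)\sim\mathcal D^m$ be a sample of labeled examples. An SC classifier $h=(\mathbf i,\sigma)$ is built by a fixed reconstruction function from a compression set $\mathbf{z_i}$, where $\mathbf i\subseteq\{1,\dots,m\}$, and a message $\sigma\in\mathcal M(\mathbf{z_i})$. We write $R$ for its true risk, $n=m-|\mathbf i|$ for the number of remaining examples, $J$ for its number of errors on them, and $\widehat R=J/n$.

A prior has the form $P=P_{\mathcal I}(\mathbf i)P_{\mathcal M(\mathbf{z_i})}(\sigma)$. The first factor does not depend on $S$, and the second depends on $S$ only through $\mathbf{z_i}$. An algorithm maps $S$ to a posterior $Q$ on classifiers with $n\ge1$. Following Laviolette and Marchand [2007], the posterior is rescaled to

$$
\overline Q(h)=\frac{m-d_{\overline Q}}{n}\,Q(h),\qquad\text{where}\quad m-d_{\overline Q}=\frac1{\mathbf E_{h\sim Q}[1/n]}=\mathbf E_{h\sim\overline Q}\,n . \tag{2}
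$$

Let $\psi=d\overline Q/dP$. On any part of $\overline Q$ that is singular with respect to $P$ we put $\psi=\infty$, which makes the bounds trivial there. All functions of $(S,h)$ are assumed jointly measurable. The symbol $\Pr_{\overline Q}$ refers to the joint draw $S\sim\mathcal D^m$, $h\sim\overline Q$, and $\mathbf E_P$ to the joint draw $S\sim\mathcal D^m$, $h\sim P$. We put $\ln_+=\max(0,\ln)$ and

$$
\mathrm{kl}(q\|r)=q\ln\frac qr+(1-q)\ln\frac{1-q}{1-r}.
$$

The one-sided divergence $\mathrm{kl}_+(q\|r)$ equals $\mathrm{kl}(q\|r)$ if $q<r$ and $0$ otherwise.

The prior never looks outside the compression set. Hence, **under the prior and given $(\mathbf i,\mathbf{z_i},\sigma)$, the count $J$ is binomial with parameters $n$ and $R$.** We use the notation

$$
b_j=\binom njR^j(1-R)^{n-j},\qquad F_j=b_0+\dots+b_j,\qquad u_j=e^{-n\,\mathrm{kl}(j/n\|R)},
$$

with $F_{-1}=u_{-1}=0$. If $n=0$ or $R\in\{0,1\}$, then $F_J=u_J=1$ almost surely, and such classifiers contribute nothing to the failure probabilities or expected weights below. So we take $n\ge1$ and $0<R<1$ in the computations.

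## 3 A Substitute for Occam's Hammer

Fix $\delta\in(0,1]$ and $k>0$, and define

$$
s=\frac1{k+1},\qquad \varepsilon=s\delta,\qquad \Delta=\frac{\varepsilon}{\max(1,\psi)^{1+1/k}},\qquad w(u)=\Big(\frac\varepsilon u\Big)^{1-s}I(u<\varepsilon),
$$

where $I$ is the indicator function. The right-hand side of (1) is $\ln(1/\Delta)$. The weight $w$ is nonincreasing, and $\int_0^1w(u)\,du=\varepsilon/s=\delta$.

Let $U$ be a function of $(S,h)$ with values in $[0,1]$. If $U<\Delta$, then $U<\varepsilon$, and solving for $\psi$ gives $\psi<w(U)$. Substituting this into the change of measure, we get:

**Lemma 1** *For any such $U$,*

$$
\Pr\nolimits_{\overline Q}[U<\Delta]\;=\;\mathbf E_P\big[\psi\,I(U<\Delta)\big]\;\le\;\mathbf E_P\,w(U).
$$

## 4 Point-wise Bounds for Randomized SC Classifiers

The quantity $\mathbf E_P\,w(U)$ no longer involves the algorithm. We bound it by $\delta$ conditionally on $(\mathbf i,\mathbf{z_i},\sigma)$, first for $U=F_J$ and then, when $k\ge1$, for $U=u_J$.

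### 4.1 The PAC-Bayes Risk Bound

For $U=F_J$, the conditional expectation is a lower Riemann sum of $w$:

$$
\sum_{j=0}^n(F_j-F_{j-1})\,w(F_j)\;\le\;\int_0^1w(u)\,du\;=\;\delta .
$$

Lemma 1 therefore gives

$$
\Pr\nolimits_{\overline Q}[F_J<\Delta]\le\delta . \tag{3}
$$

The Chernoff bound[1] states that $F_J\le e^{-n\,\mathrm{kl}_+(\widehat R\|R)}$. So $F_J\ge\Delta$ implies $n\,\mathrm{kl}_+(\widehat R\|R)\le\ln(1/\Delta)$, and the proof of the following is complete.

**Theorem 2** *For any $\mathcal D$, reconstruction function, prior and algorithm as in Section 2, any $\delta\in(0,1]$ and any $k>0$,*

$$
\Pr\nolimits_{\overline Q}\left[\mathrm{kl}_+(\widehat R\|R)\le\frac1{m-|\mathbf i|}\left(\ln\frac{k+1}\delta+\Big(1+\frac1k\Big)\ln_+\frac{d\overline Q}{dP}(h)\right)\right]\ge1-\delta .
$$

The largest value of $R$ that this inequality permits is the same for $\mathrm{kl}_+$ as for $\mathrm{kl}$. Theorem 2 thus gives exactly the upper bound on the risk claimed by Shah [2008, Theorem 4].

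### 4.2 The Binomial Tail Inversion Bound

Let $\overline{\mathrm{Bin}}(j/n,\eta)$ be the largest $r$ for which a binomial variable with parameters $n$ and $r$ is at most $j$ with probability at least $\eta$. By this definition, $F_J\ge\Delta$ implies $R\le\overline{\mathrm{Bin}}(\widehat R,\Delta)$. Equation (3) therefore also yields:

**Theorem 3** *Under the assumptions of Theorem 2,*

$$
\Pr\nolimits_{\overline Q}\left[R\le\overline{\mathrm{Bin}}\left(\widehat R,\frac{\delta}{(k+1)\max(1,\psi)^{1+1/k}}\right)\right]\ge1-\delta .
$$

Theorem 5 of Shah [2008] has $\psi$ in place of $\max(1,\psi)$, but the truncation is necessary for every $k$. Let the labels be fair coins independent of the inputs, so that $R=1/2$. Take the empty compression set and two messages of prior mass $1/2$, and give the first message posterior mass $\varepsilon^{1-s}/2$. Its untruncated level is $\varepsilon\psi^{-(1+1/k)}=1$, and $\overline{\mathrm{Bin}}(\widehat R,1)=0$ whenever $J<m$. The untruncated bound then fails with probability at least $(s\delta)^{1-s}/4$, which exceeds $\delta$ when $\delta$ is small.

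### 4.3 The Two-sided PAC-Bayes Bound

Inequality (1) fails exactly when $u_J<\Delta$. We show that, for $k\ge1$, each tail contributes at most $\delta/2$ to $\mathbf E_P\,w(u_J)$. As in Maurer [2004], factor

$$
b_j=\gamma_ju_j,\qquad \gamma_j=\binom nj\Big(\frac jn\Big)^j\Big(1-\frac jn\Big)^{n-j}.
$$

In place of the Chernoff bound, we compare neighboring terms.

**Lemma 4** *If $0\le j<nR$ and $u_j\le1/2$, then $u_{j-1}\le(1-\gamma_j)^2u_j$.*

*Proof.* Both sides vanish for $j=0$, so let $j\ge1$. Put $q=j/n$, $v=nq(1-q)$ and $\gamma=\gamma_j$. Stirling's formula[2] gives $2\pi v\gamma^2\le1$ and $\gamma\le1/2$. Let $f(t)=n\,\mathrm{kl}(t/n\|R)$, so that $u_j=e^{-f(j)}$, and let

$$
\theta=-f'(j)=\ln\frac{R(1-q)}{q(1-R)}>0 .
$$

We claim that $\theta>2\gamma$. Otherwise $\theta\le1$, and the inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives

$$
f(j)=n\ln\big(qe^{(1-q)\theta}+(1-q)e^{-q\theta}\big)\le v\theta^2\le4v\gamma^2\le\frac2\pi<\ln2,
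$$

contrary to $u_j\le1/2$.

For $j-1<t<j$ we have $n-t\le2(n-j)$. Since $\frac1v=\frac1j+\frac1{n-j}$, it follows that $f''(t)=\frac1t+\frac1{n-t}\ge\frac1{2v}\ge\pi\gamma^2$. By Taylor's theorem,

$$
f(j-1)-f(j)\;\ge\;2\gamma+\frac\pi2\gamma^2\;\ge\;-2\ln(1-\gamma).
$$

The last step holds because $(-2\ln(1-\gamma)-2\gamma)/\gamma^2$ is a power series with positive coefficients whose value at $\gamma=1/2$ is $8\ln2-4<\pi/2$. Exponentiating proves the lemma. ∎

Now let $k\ge1$, so that $\varepsilon\le s\le1/2$. Since $u_j$ increases with $j$ below $nR$, the indices $j<nR$ with $u_j<\varepsilon$ form an initial segment of $\{0,\dots,n\}$. For these indices, Lemma 4 and Bernoulli's inequality $(1-\gamma_j)^{2s}\le1-2s\gamma_j$ give

$$
2s\,\gamma_ju_j^s\;\le\;u_j^s-u_{j-1}^s .
$$

The sum over this tail therefore telescopes:

$$
\sum_{j<nR}b_j\,w(u_j)\;=\;\varepsilon^{1-s}\sum_{j<nR,\ u_j<\varepsilon}\gamma_ju_j^s\;\le\;\varepsilon^{1-s}\,\frac{\varepsilon^s}{2s}\;=\;\frac\delta2 .
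$$

Replacing $(j,R)$ by $(n-j,1-R)$ gives the same bound for $j>nR$. An index $j=nR$ has weight $w(1)=0$. Hence

$$
\mathbf E_P\,w(u_J)\le\delta\qquad(k\ge1), \tag{4}
$$

and Lemma 1 gives the inequality of Shah [2008, Theorem 4] as printed.

**Theorem 5** *For any $\mathcal D$, reconstruction function, prior and algorithm as in Section 2, any $\delta\in(0,1]$ and any $k\ge1$,*

$$
\Pr\nolimits_{\overline Q}\left[\mathrm{kl}(\widehat R\|R)\le\frac1{m-|\mathbf i|}\left(\ln\frac{k+1}\delta+\Big(1+\frac1k\Big)\ln_+\frac{d\overline Q}{dP}(h)\right)\right]\ge1-\delta .
$$

The range of $k$ cannot be enlarged, at any sample size. Let $0<k<1$ and take fair-coin labels. Let $Q=P$ be concentrated on one classifier with an empty compression set, so that $\psi=1$ and $R=1/2$. Choose $\delta$ with

$$
(k+1)2^{-m}<\delta<2^{1-m}.
$$

The event $J\in\{0,m\}$ has probability $2^{1-m}>\delta$. On this event $m\,\mathrm{kl}(\widehat R\|R)=m\ln2>\ln\frac{k+1}\delta$, so (1) fails.

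## 5 Recovering the Bound for the SC Gibbs Classifier

The Gibbs classifier has empirical risk $R_S(G_Q)=\mathbf E_{h\sim Q}\widehat R$ and true risk $R(G_Q)=\mathbf E_{h\sim Q}R$. Let $k\ge1$. By (4) and Markov's inequality, $\mathbf E_{h\sim P}\,w(u_J)\le1$ with probability at least $1-\delta$ over $S$.

Fix such an $S$, and any $Q$ for which $\mathrm{KL}(\overline Q\|P)=\mathbf E_{h\sim\overline Q}\ln\psi$ is finite. Since $(\varepsilon/u)^{1-s}\le1+w(u)$, Jensen's inequality gives

$$
\mathbf E_{h\sim\overline Q}\ln\frac{(\varepsilon/u_J)^{1-s}}{\psi}\;\le\;\ln\mathbf E_{h\sim P}(\varepsilon/u_J)^{1-s}\;\le\;\ln2 .
$$

Rearranging, we obtain

$$
\mathbf E_{h\sim\overline Q}\big[n\,\mathrm{kl}(\widehat R\|R)\big]\le\ln\frac1\varepsilon+\Big(1+\frac1k\Big)\big(\mathrm{KL}(\overline Q\|P)+\ln2\big).
$$

We finish as Laviolette and Marchand [2007] do. By (2), the left-hand side equals $(m-d_{\overline Q})\,\mathbf E_{h\sim Q}\mathrm{kl}(\widehat R\|R)$. Joint convexity of $\mathrm{kl}$ then yields:

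**Theorem 6** *For any $\mathcal D$, reconstruction function and prior as in Section 2, any $\delta\in(0,1]$ and any $k\ge1$, with probability at least $1-\delta$ over $S$, all posteriors $Q$ satisfy*

$$
\mathrm{kl}\big(R_S(G_Q)\|R(G_Q)\big)\le\frac1{m-d_{\overline Q}}\left[\Big(1+\frac1k\Big)\big(\mathrm{KL}(\overline Q\|P)+\ln2\big)+\ln\frac{k+1}\delta\right].
$$

For $m\ge2$, the choice $k=m-1$ gives Theorem 8 of Shah [2008], with its additive constant $3.5+\frac1{2(m-1)}$ reduced to at most $2\ln2$. The dyadic discretization, the union bound and the tail integration of that derivation are not needed. Shah's Theorem 8 also follows from the earlier bound of Laviolette and Marchand [2007], and we do not claim to shorten the standard proof of that bound.

## 6 Conclusion

When a point-wise PAC-Bayes bound fails, the density ratio is smaller than an explicit weight that does not depend on the algorithm. It is then enough to average this weight over a binomial distribution. For the upper bound on the risk, the average is a Riemann sum, and every $k>0$ is allowed. For the two-sided bound, the average is controlled by a telescoping sum when $k\ge1$, which is exactly the range in which that bound is true.

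## Footnotes

[1] There is nothing to prove if $j\ge nR$, and $F_0=u_0$. For $0<q=j/n<R$, the ratio of $b_i$ to $\binom niq^i(1-q)^{n-i}$ increases with $i$ and equals $u_j$ at $i=j$. Summing over $i\le j$ gives $F_j\le u_j$.

[2] For $N\ge1$, we have $N!=\sqrt{2\pi N}(N/e)^Ne^{\rho_N}$ with $\frac1{12N+1}<\rho_N<\frac1{12N}$ [Robbins, 1955]. Thus $\gamma\sqrt{2\pi v}=e^{\rho_n-\rho_j-\rho_{n-j}}\le1$ for $0<j<n$. If $n\ge3$, then $v\ge2/3$, so $\gamma^2\le3/(4\pi)<1/4$. If $n=2$, then $\gamma=1/2$.
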